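# Tight factorial lower bounds for multicrew road restoration under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the multicrew scheduling and routing problem (MCSRP), crews repair damaged nodes of a road network to reconnect demand nodes with a depot, and no crew may cross a damaged node before its repair ends. Moreno, Alem, Gendreau and Munari proved the problem NP-hard and gave formulations whose size is driven by the number $r$ of damaged nodes. We determine how far this dependence on $r$ can be improved. With one crew, the problem is solvable in time $2^r$ times a polynomial. We prove that, unless the Exponential Time Hypothesis (ETH) fails, time $2^{o(r\log r)}$ times a polynomial is impossible for two identical crews and one demand node with a distance limit. That construction uses exponentially large times. A second construction gives the same bound with polynomially bounded times, one demand node and no distance limit, using at most $r$ heterogeneous crews. An algorithm for arbitrarily many crews matches both bounds up to a constant factor in the exponent. Without synchronization, both families of instances are solvable in single-exponential time. We also show that $\Theta(r\log r)$ binary variables are sufficient and, under ETH, necessary for a mixed 0–1 linear formulation that can be built in polynomial time.

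**keywords:** Road restoration; crew synchronization; exact algorithms; Exponential Time Hypothesis; mixed integer programming.

## 1 Introduction

After a flood or an earthquake, repair crews must travel on the same network that they are restoring. When several crews work at once, one of them may reach a blocked point that another has not finished clearing. Their routes then cannot be evaluated separately. Moreno et al. (2020a) captured this synchronization in the heterogeneous multicrew scheduling and routing problem (MCSRP), which minimizes the demand-weighted time until the affected areas become accessible.

Those authors identify two sources of difficulty: synchronization and the number $r$ of damaged nodes. Their three mixed integer programming (MIP) models successively reduce the number of binary variables, from 741,762 to 52,171 in an example with $r=29$, and their valid inequalities discard dominated paths. It is natural to ask where this line of improvement ends. For one crew, a dynamic program over the $2^r$ sets of repaired nodes avoids enumerating repair orders. The known NP-hardness proof uses only one crew, so it leaves open whether the same is possible for several.

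We show that it is not, assuming the Exponential Time Hypothesis (ETH). Below, $O^*$ hides factors polynomial in the input size. The contributions are the following.

1. Under ETH, no $O^*(2^{o(r\log r)})$ algorithm exists for **two identical crews** and one demand node with a distance limit, when times are encoded in binary (Proposition 5).
2. The same bound holds when **all times are polynomial in $r$**, with at most $r$ heterogeneous crews, one demand node and no distance limit (Proposition 6).
3. Time $O^*(2^{O(r\log r)})$ suffices for any number of crews (Proposition 1). Single-exponential time suffices for a fixed number of crews with polynomially bounded times, so the restrictions in the first two results cannot be imposed together. It also suffices for one demand node if synchronization is dropped (Proposition 2).
4. Under ETH, the least worst-case number of binary variables in a mixed 0–1 linear formulation built in polynomial time is $\Theta(r\log r)$. Valid inequalities computable in single-exponential time, including those from all nondominated paths, cannot remove the factorial worst case (Proposition 7).

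Section 2 discusses earlier work and Section 3 defines the problem. Sections 4 and 5 give the upper and lower bounds. Section 6 draws the consequences for formulations, and Section 7 concludes.

## 2 Background literature

Exact methods are best developed for one crew. Maya-Duque et al. (2016) gave a dynamic program. Moreno et al. (2019, 2020b) used Benders decomposition, and Moreno et al. (2024) used branch-and-price. Akbari and Salman (2017) and Ajam et al. (2022) gave MIP models and heuristics for related problems with several synchronized crews, and Drexl (2012) surveyed synchronization in vehicle routing. Moreno et al. (2020a) introduced the MCSRP and reduced the traveling salesman problem to its one-crew case. We know of no earlier lower bound for these restoration problems that exceeds $2^{\Omega(r)}$.

For routes that do not interact in time, single-exponential algorithms go back to Bellman (1962) and Held and Karp (1962); see Mai (2026) for capacitated vehicle routing. Lower bounds of the form $2^{\Omega(n\log n)}$ under ETH were developed for other problems by Lokshtanov et al. (2018), Socała (2016) and Cygan et al. (2017). Bringmann et al. (2026) proved tight lower bounds on the pseudopolynomial running time of multi-machine scheduling. Hildebrand et al. (2017) gave unconditional lower bounds on the number of integer variables needed to describe certain polytopes. Our formulation bound is conditional, but it covers every efficiently built mixed 0–1 linear model with the correct optimal value.

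The closest work in technique is Socała's lower bound for channel assignment. We take three ideas from it: storing $N$ bits in a matching on $O(N/\log N)$ elements, testing an exact total weight, and forcing two orders to coincide through one-sided timing constraints. Proposition 4 is a variant of his encoding. Grouping variables by greedy coloring is used as in Cygan et al. (2017), and packing several equations into one is standard (see, e.g., Knop et al., 2020). The counting device in Section 5.3 resembles the simulation of negation for slice functions (Berkowitz, 1982). What is new is the pair of road networks in which the rule against crossing unrepaired nodes enforces these tests. Table 1 summarizes the results.

**Table 1:** Exact solution of the MCSRP. Lower bounds assume ETH, and polynomial factors are omitted.

| Crews | Times | Further conditions | Running time | Source |
|---|---|---|---|---|
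| one | arbitrary | none | at most $2^r$ | known; see Prop. 2(a) |
| fixed number | polynomial | none | at most $2^r$ | Prop. 2(b) |
| arbitrary | arbitrary | one demand node, no synchronization | at most $3^r$ | Prop. 2(c) |
| two, identical | arbitrary | one demand node | $2^{\Theta(r\log r)}$ | Props. 1, 5 |
| at most $r$ | polynomial | one demand node, no distance limit | $2^{\Theta(r\log r)}$ | Props. 1, 6 |
| arbitrary | arbitrary | none | $2^{\Theta(r\log r)}$ | Props. 1, 5 |

## 3 Problem description

An instance has an undirected graph $G=(\mathcal V,E)$ with a depot $0$, a set $\mathcal V^{\mathtt r}$ of $r$ damaged nodes, a set $\mathcal V^{\mathtt d}$ of demand nodes, and a set $\mathcal K$ of crews. Arc $e$ has length $\ell_e\ge0$, and crew $k$ traverses it in time $\tau_{ke}\ge 0$. Damaged node $j$ can be repaired by a crew $k\in\mathcal K_j\subseteq\mathcal K$ in time $\delta_{kj}>0$. Demand node $i$ has demand $d_i>0$ and a distance limit $l_i^{\mathtt d}$, which may be infinite. All finite data are integers encoded in binary. Crews are *identical* if they have the same times and can repair the same nodes.

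All crews start at the depot at time $0$. A crew may travel, wait, or repair the node at which it stands. A node is repaired at most once, by one crew and without interruption. Its *restoration time* $Z_j^{\mathtt r}$ is the end of that repair, or $\infty$ if there is none. The *synchronization rule* is that no crew leaves a damaged node $j$ before $Z_j^{\mathtt r}$. Return trips to the depot do not affect the objective and are omitted.

A *relief path* for $i$ is a $0$–$i$ path of length at most $l_i^{\mathtt d}$. The *accessibility time* $Z_i^{\mathtt d}$ is the first time at which all damaged nodes of some relief path for $i$ are restored. The objective is to minimize $\sum_i d_iZ_i^{\mathtt d}$.

For $S\subseteq\mathcal V^{\mathtt r}$, let $D(S)$ be the total demand that is inaccessible when exactly the nodes of $S$ are restored. One shortest path computation gives $D(S)$. If $S(t)$ is the set restored by time $t$, then
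$$\sum_{i\in\mathcal V^{\mathtt d}} d_iZ_i^{\mathtt d}=\int_0^\infty D(S(t))\,dt. \tag{1}$$

ETH states that, for some $c>0$, 3-SAT with $n$ variables cannot be solved in time $O^*(2^{cn})$ (Impagliazzo and Paturi, 2001). By the sparsification lemma, ETH implies the same statement, for some constant $c>0$, with $n$ denoting the number of clauses (Impagliazzo et al., 2001). Logarithms have base 2.

## 4 Upper bounds

Enumerating repair orders and assignments takes time $O^*(r!\,|\mathcal K|^r)$. An exchange argument makes the dependence on the number of crews polynomial.

**Proposition 1.** *There is a polynomial-time procedure that, given an instance and a string of $2r\lceil\log(r+1)\rceil$ bits, either rejects or returns a feasible solution and its value. For every feasible instance, some string yields an optimal solution. Hence the MCSRP is solvable in time $O^*(2^{O(r\log r)})$.*

*Proof.* A *plan* is a list $(j_1,k_1),\dots,(j_s,k_s)$ of distinct damaged nodes and crews $k_h\in\mathcal K_{j_h}$. We evaluate it from left to right. At step $h$, crew $k_h$ starts from its previous repair when that repair ends, or from the depot at time $0$. It takes an earliest-arrival path to $j_h$ through undamaged nodes and $j_1,\dots,j_{h-1}$, waiting where necessary, and repairs $j_h$. Dijkstra's algorithm finds this path. We reject if a path is missing or if some demand node remains inaccessible at the end.

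Take an optimal solution and list its repairs by restoration time. Repair times are positive, so every damaged node crossed on the way to $j_h$ precedes $j_h$ in the list. By induction, evaluating this plan increases no restoration time. Thus some plan is optimal.

At step $h$, rank all crews by the time at which they would restore $j_h$, breaking ties by index. Suppose that $h$ is the first step of an optimal plan at which $k_h$ has rank greater than $r$. The plan uses at most $r$ crews, including $k_h$, so one of the first $r$ crews is never used. Assign $j_h$ to that crew. Earlier steps are unchanged, and $j_h$ is restored no later. Crew $k_h$ can still follow its old route and leave $j_h$ at the old time, so by induction no later restoration time increases.

Repeating this exchange gives an optimal plan in which every rank is at most $r$. Each of its at most $r$ steps is specified by a node, or a stop symbol, and a rank. □

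Three special cases admit standard dynamic programs, given in Appendix A. Part (a) is the known approach for one crew (cf. Maya-Duque et al., 2016).

**Proposition 2.** *The MCSRP is solvable*

*(a) in time $O^*(2^r)$ for one crew;*

*(b) in time $O^*\big(2^r(2|\mathcal V|(T+1))^{|\mathcal K|}\big)$ if all travel and repair times are at most $T$;*

*(c) in time $O^*(3^r)$ for one demand node and any number of crews, if the synchronization rule is dropped.*

## 5 Lower bounds

Both reductions turn a problem with $N$ binary variables into an instance with only $O(N/\log N)$ damaged nodes. Section 5.1 gives their common ingredients.

### 5.1 Equations and labels

A *sparse system* has $N$ binary variables and at most $N$ equations. Each equation sets a sum of at most five distinct variables equal to 1 or 3. Each variable occurs in at most three equations.

**Proposition 3.** *Under ETH, there is a constant $c>0$ such that feasibility of sparse systems cannot be decided in time $O^*(2^{cN})$.*

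*Proof.* Take a formula with $n$ clauses of three literals each, repeating literals if necessary. For each occurrence $o$ of a variable, introduce $y_o,\bar y_o$ and the equation $y_o+\bar y_o=1$. For consecutive occurrences $o,o'$ of the same variable, add $\bar y_o+y_{o'}=1$. For each clause, require that the three variables representing its literals and two new slack variables sum to 3. This sparse system has $N=8n$ variables and at most $7n$ equations. It is feasible exactly when the formula is satisfiable. □

Any $g$ equations of a sparse system can be *packed* into one by multiplying the $i$th by $6^{i-1}$ and adding. Both sides of the result lie in $[0,6^g)$. By uniqueness of base-6 expansions, the packed equation has the same binary solutions as the original $g$ equations.

The next statement allows a choice of distinct objects to store arbitrary data.

**Proposition 4.** *Let $b\ge1$ and $m=2^{2b-1}$. In time polynomial in $m$, one can construct a set $X$ of $2m$ labels and maps $\lambda_1,\dots,\lambda_m:X\to\{0,1\}^b$ with the following property. For all $y_1,\dots,y_m\in\{0,1\}^b$, there are distinct $x_1,\dots,x_m\in X$ such that $\lambda_t(x_t)=y_t$ for every $t$.*

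*Proof.* Put $\kappa=2^b$, identify $\{0,1\}^b$ with the field $\mathbb F_\kappa$, and let $X=\mathbb F_\kappa^2$. Choose slopes $\alpha_1,\dots,\alpha_m$ so that each field element occurs $\kappa/2$ times. Define $\lambda_t(\xi,\eta)=\eta-\alpha_t\xi$. Each set $\lambda_t^{-1}(y_t)$ is a line with $\kappa$ points.

Any $s\le m$ indices give at least $k=\lceil 2s/\kappa\rceil$ distinct lines, and $k\le\kappa$. Two distinct lines share at most one point, so $k$ of them cover at least $k\kappa-\binom k2\ge k\kappa/2\ge s$ points. Hall's theorem gives distinct representatives. □

### 5.2 Two identical crews

In the first construction, one crew starts with a delay and has no time to repair the nodes that both crews must cross. Synchronization then forces it to follow the other crew. Each choice saves time for one crew and costs the other the same amount, so both finish on time only if these amounts cancel exactly.

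**Proposition 5.** *Under ETH, there is a constant $\gamma>0$ such that the MCSRP cannot be solved in time $O^*(r^{\gamma r})$. This holds for two identical crews, one demand node with a distance limit, and the same repair time at every damaged node.*

*Proof.* Pack a whole sparse system into one equation $\sum_{i=1}^N a_iy_i=B$, and put $a_{N+1}=|2B-\sum_{i=1}^Na_i|$. Substituting $\sigma_i=2y_i-1$, and reversing all signs if necessary, shows that the system is feasible exactly when
$$\sum_i\sigma_ia_i=0\quad\text{for some signs }\sigma_i\in\{-1,1\}. \tag{2}$$

Choose the least $b\ge1$ such that $m=2^{2b-1}$ satisfies $bm\ge N+1$. Then $m=O(N/\log N)$. Pad the list of numbers $a_i$ with zeros to length $bm$, and let $W=\sum_i a_i\ge1$. With the labels of Proposition 4, define
$$w_t(x)=\sum_{i=1}^b\big(2\lambda_t(x)_i-1\big)\,a_{(t-1)b+i}\qquad(1\le t\le m,\ x\in X),$$
and put $w_t(x)=0$ for $m<t\le2m$. For any choice of labels $x_t$, we have $\sum_t|w_t(x_t)|\le W$.

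**Network.** There are $U=4m$ *sites*: a *slot site* for each $t\in\{1,\dots,2m\}$ and a *label site* for each $x\in X$. The damaged nodes are as follows.

- Each site $s$ has two *gates* $s^{\rm in},s^{\rm out}$ and two *inner nodes* $c_s^+,c_s^-$. Each inner node is adjacent to both gates of its site.
- Each slot $t$ has four *connectors* $p_t^\pm,q_t^\pm$, which belong to no site. The nodes $q_t^\pm$ are adjacent to $t^{\rm out}$ and to $x^{\rm in}$ for all $x\in X$. For $t\ge2$, the nodes $p_t^\pm$ are adjacent to $t^{\rm in}$ and to $x^{\rm out}$ for all $x\in X$. The nodes $p_1^\pm$ are adjacent to $1^{\rm in}$ and to the depot.
- Two *terminals* $z^\pm$ are adjacent to $x^{\rm out}$ for all $x\in X$.

Put $n=2U$. There are $n$ gates, $n$ inner nodes and $n$ connectors, so $r=3n+2=O(N/\log N)$. Call the arcs above *ordinary* unless they meet a terminal.

**Times.** Define
$$\delta=(2n+1)W,\qquad L=(2n+3)\delta,\qquad H=(2n+1)L,\qquad C=2nL+(2n+1)\delta+H.$$
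Either crew can repair any damaged node in time $\delta$. Both crews have the following travel times.

| Arc | Travel time |
|---|---|
| $\{q_t^\pm,x^{\rm in}\}$ | $L\pm w_t(x)$ |
| $\{0,p_1^-\}$ | $L+n\delta$ |
| any other ordinary arc | $L$ |
| $\{x^{\rm out},z^\pm\}$ | $H$ |

In particular, every ordinary arc takes at least $L-W$.

**Relief path.** As in the NP-hardness proof of Moreno et al. (2020a), the distance limit forces all repairs. Add a demand node $f$ with demand 1 and an auxiliary path from $0$ to $f$ through all damaged nodes. Subdivide each of its $r+1$ segments by a new undamaged node. Auxiliary arcs have length 1 and travel time $C+1$. All other arcs have length $2r+3$, and $l_f^{\mathtt d}=2r+2$.

The auxiliary path is the only relief path, so the objective is the largest restoration time. We claim that the optimum is at most $C$ exactly when (2) holds.

**From signs to routes.** By Proposition 4, a solution of (2) gives distinct labels $x_1,\dots,x_m$ with $\sum_{t\le m} w_t(x_t)=0$. List the remaining labels as $x_{m+1},\dots,x_{2m}$. For $t=1,\dots,2m$ in turn, the crews visit
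$$p_t^\pm,\quad t^{\rm in},\quad c_t^\pm,\quad t^{\rm out},\quad q_t^\pm,\quad x_t^{\rm in},\quad c_{x_t}^\pm,\quad x_t^{\rm out},$$
and they finish at $z^\pm$. The first crew visits and repairs the nodes marked $+$, and it repairs all gates. The second visits and repairs the nodes marked $-$.

Let $\Delta_i$ be the sum of the terms $w_t(x_t)$ incurred before the $i$th gate. The first crew restores that gate at time $2iL+2i\delta+\Delta_i$. Without waiting, the second reaches it at time $2iL+(n+i)\delta-\Delta_i$. The second time minus the first is $(n-i)\delta-2\Delta_i$. This is nonnegative for $i<n$ because $\delta\ge2W$, and it is zero for $i=n$. No crew has to wait, and both finish at time $C$.

**From routes to signs.** Suppose that every damaged node is restored by time $C$. Cut each route at the end of its last repair. No auxiliary arc is used.

*Step 1: each route has $2n$ ordinary arcs followed by a terminal arc.* Since $2H>C$, each crew traverses at most one terminal arc. Each therefore ends by repairing one terminal. Before that it traverses at most $2n$ ordinary arcs, because
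$$(2n+1)(L-W)=2nL+(2n+2)\delta>C-H.$$

Call the $2n$ inner nodes and connectors *link nodes*. Every ordinary arc joins a link node to a gate or to the depot. Each crew thus makes at most $n$ visits to link nodes. As all link nodes are repaired, each crew makes exactly $n$ such visits, and every link node is visited exactly once overall and is repaired at that visit.

The terminal arc starts at a gate, so each route has exactly $2n$ ordinary arcs. The two first moves use up $p_1^\pm$. A crew returning to the depot could not leave it again, so no crew does. Each route therefore contains exactly $n$ gate visits.

*Step 2: one crew repairs all gates.* Call the crew that starts through $p_1^-$ the *follower*, and the other the *leader*. The follower's travel, its $n$ link repairs and its terminal repair take at least
$$2n(L-W)+n\delta+H+(n+1)\delta=C-2nW>C-\delta.$$
It cannot repair a gate. Hence the leader repairs all gates and visits each exactly once, say in the order $g_1,\dots,g_n$.

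*Step 3: each crew passes through each site exactly once.* A visit to an inner node lies between two visits to gates of the same site. The leader makes only two gate visits per site, so it visits at most one inner node per site. Hence the follower also visits every site.

The connectors divide the ordinary part of a route into *stays*. One stay follows each connector, and each stay lies within one site. Each crew needs at least $U$ stays, and there are $2U$ connectors in total. Each crew therefore has exactly one stay per site and visits $n-U=U$ inner nodes. The leader visits one inner node of every site, and the follower visits the other. Thus every stay consists of a gate, an inner node and a gate. The $k$th stay of a crew contains its gate visits number $2k-1$ and $2k$.

*Step 4: the crews enter the sites in the same order and by the same gates.* After its $i$th gate visit, the follower still has $2n-2i$ ordinary arcs and a terminal arc to traverse. It leaves that gate no later than
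$$C-H-(2n-2i)(L-W)<2iL+(2n+2)\delta<(2i+1)L.$$
For $j>i$, the leader reaches $g_j$ no earlier than $2j(L-W)>2jL-\delta>(2i+1)L$. By the synchronization rule, the follower's $i$th gate visit is at one of $g_1,\dots,g_i$.

Suppose that the first $k-1$ sites of the two crews agree. These sites contain $g_1,\dots,g_{2k-2}$. The follower's $k$th stay is at a new site, so it must begin at $g_{2k-1}$. The assertion follows by induction.

*Step 5: the deviations from $L$ cancel.* Fix a slot $t$. The last stay of each crew is at a label site, so each of the two stays at $t$ is preceded and followed by a connector. These four connectors are distinct, and hence they are $p_t^\pm$ and $q_t^\pm$.

By Step 4, both crews enter through $p_t^\pm$ or both enter through $q_t^\pm$. In either case, $q_t^+$ and $q_t^-$ are used by different crews, both just before or both just after the stay at $t$. On the other side of these connectors lies a stay at a different site, which must be a label site. By Step 4 it is the same label site $x_t$ for both crews. Thus, for some sign $\varepsilon_t$, the leader traverses an arc of time $L+\varepsilon_tw_t(x_t)$ and the follower an arc of time $L-\varepsilon_tw_t(x_t)$. No other arc between $q_t^\pm$ and a label site is used.

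Put $\Delta=\sum_t\varepsilon_tw_t(x_t)$. The leader's travel and repairs take $C+\Delta$, and the follower's take $C-\Delta$. Hence $\Delta=0$. Every $a_i$ occurs in $\Delta$ exactly once, with coefficient $\pm1$, so (2) holds.

The reduction takes polynomial time and has $r\log r=O(N)$. Proposition 3 completes the proof. □

### 5.3 Heterogeneous crews with small times

The preceding construction uses numbers with $O(N)$ bits. By Proposition 2(b), a construction with polynomially bounded times needs an unbounded number of crews. We use some crews to write a candidate solution into their repair orders. Other crews check it by taking shortcuts through the nodes that have been restored.

**Proposition 6.** *Under ETH, there is a constant $\gamma>0$ such that the MCSRP cannot be solved in time $O^*(r^{\gamma r})$ on instances with the following properties. There are at most $r$ crews, one demand node and no distance limit. Each damaged node has exactly one eligible crew. The number of nodes and all numerical data are bounded by a fixed polynomial in $r$.*

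*Proof.* Take a sparse system with $N\ge2$ variables, and put
$$b=\lceil(\log N)/4\rceil,\qquad m=2^{2b-1}\le2\sqrt N,\qquad Q=6^b.$$

**Words, blocks and groups.** Split the variables into $\lceil N/b\rceil$ *words* of $b$ variables, padding the last word. Write $y_u\in\{0,1\}^b$ for the value of word $u$. Split the equations into at most $\lceil N/b\rceil$ *blocks* of at most $b$ equations, and pack each block. Block $h$ becomes
$$\sum_{u\in J_h}\varphi_{hu}(y_u)=B_h, \tag{3}$$
where $J_h$ is the set of words that occur in it, $|J_h|\le5b$, and $B_h$ and all values of $\varphi_{hu}$ lie in $[0,Q)$.

A word occurs in at most $3b$ blocks, so it shares a block with fewer than $15b^2$ other words. Greedily color the words with $15b^2$ colors so that words sharing a block have different colors. Cut each color class into as few *groups* of at most $m$ words as possible. The number of groups is
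$$\Gamma\le\lceil N/b\rceil/m+15b^2.$$
Let $j(u)$ be the group of word $u$, and let $t(u)\in\{1,\dots,m\}$ be its position in that group. The words of any one block lie in different groups.

**Crews.** There is a *writer* for each group and a *checker* for each pair $(h,\sigma)$ of a block and a sign $\sigma\in\{-1,1\}$. Number the checkers $1,\dots,n$. Define
$$M=(2m+5b+1)Q,\qquad L=20bmM,\qquad \theta_u=(4t(u)-2)L,$$
$$C=4mL+n,\qquad C_i=4mL+i-1\quad(1\le i\le n).$$
When an arc *belongs* to a crew, that crew traverses it in the stated time, and every other crew needs time $C+1$. All arcs have length 1.

**Final path.** Create a path $z_0,z_1,\dots,z_n,f$ whose arcs take time 0 for all crews. Node $z_0$ is undamaged, and $f$ is the demand node, with demand 1. For $i\ge1$, node $z_i$ is damaged and can be repaired only by checker $i$, in time 1. The rest of the network meets this path only at $z_0$.

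**Writers' roads.** Take $X$ and $\lambda_t$ from Proposition 4. For each group $j$ and label $x$, create a *pair* of damaged nodes $v_{jx},v'_{jx}$. Only writer $j$ can repair them, in time $L$ each. Add an arc $\{0,v_{jx}\}$ of time $L$ and an arc $\{v_{jx},v'_{jx}\}$ of time 0, both belonging to writer $j$.

**Checkers' roads.** For checker $i=(h,\sigma)$, put
$$A_h=M\sum_{u\in J_h}(2t(u)-1),\qquad R_i=4mM|J_h|-A_h-\sigma B_h.$$
Since $1\le 2t(u)-1\le2m-1$ and $B_h<M$, we have $0<R_i<L$.

For each $u\in J_h$, create a *section*: a path of $4m$ *toll arcs* on new undamaged nodes, with one toll arc for each damaged node of group $j=j(u)$. The travel time of this arc, called the *toll* of the node, is
$$M+\sigma\varphi_{hu}(\lambda_{t(u)}(x))\ \text{ for }v_{jx},\qquad M-\sigma\varphi_{hu}(\lambda_{t(u)}(x))\ \text{ for }v'_{jx}.$$
Join both ends of each toll arc to its damaged node by arcs of time 0. The checker can thus avoid a toll by crossing that node. The tolls of a pair sum to $2M$, and those of a section sum to $4mM$.

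Order $J_h$ as $u_1,\dots,u_a$ by nondecreasing $\theta_u$. Connect the depot, the sections in this order, and $z_0$ in series, by *connecting arcs* of times
$$\theta_{u_1},\quad\theta_{u_2}-\theta_{u_1},\quad\dots,\quad\theta_{u_a}-\theta_{u_{a-1}},\quad C_i-R_i-\theta_{u_a}.$$
These times are nonnegative and sum to $C_i-R_i$. All arcs of this road belong to checker $i$. Its sections use different groups, so these arcs form a chain of single arcs and triangles.

To reach $z_0$ by time $C_i$ along its road, the checker can pay tolls of at most $R_i$. Equivalently,
$$\text{the avoided tolls must total at least }A_h+\sigma B_h. \tag{4}$$
We claim that the optimum is at most $C$ exactly when all equations (3) have a common solution.

**From a solution to routes.** For each group $j$, Proposition 4 gives distinct labels $x_1,\dots,x_m$ with $\lambda_{t(u)}(x_{t(u)})=y_u$ for every word $u$ of the group. Writer $j$ repairs the corresponding pairs in this order. It restores $v_{jx_t}$ at time $(4t-2)L$, restores $v'_{jx_t}$ at time $(4t-1)L$, and is back at the depot at time $4tL$.

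Checker $i=(h,\sigma)$ reaches the section of $u$ no earlier than $\theta_u$. There it avoids exactly the tolls of the nodes restored by time $\theta_u$, so it never waits. These nodes are $t(u)-1$ whole pairs and the node $v_{j(u)x_{t(u)}}$. Their tolls total $(2t(u)-1)M+\sigma\varphi_{hu}(y_u)$.

By (3), the checker avoids exactly $A_h+\sigma B_h$ and reaches $z_0$ at time $C_i$. By induction on $i$, the nodes $z_1,\dots,z_{i-1}$ are restored by then, and the checker restores $z_i$ at time $C_i+1$. The connecting arcs and toll arcs of any checker form an undamaged path from $0$ to $z_0$. Hence $f$ is accessible at time $C_n+1=C$.

**From routes to a solution.** Suppose that $f$ is accessible by time $C$. The nodes $z_1,\dots,z_n$ must be repaired one after another, so checker $i$ reaches $z_0$ by time $C_i$. Until it first does so, it uses only its own arcs.

Let $S_u$ be the set of nodes of group $j(u)$ restored strictly before $\theta_u+L$. This set does not depend on any block or checker. If checker $i$ avoids the toll of a node $v$ in the section of $u$, it must cross $v$. On leaving $v$, it still has connecting arcs of total time $C_i-R_i-\theta_u$ to traverse. It therefore leaves $v$ by time $\theta_u+R_i<\theta_u+L$, and so $v\in S_u$. By (4), the tolls of checker $i$ at the nodes of $\bigcup_{u\in J_h}S_u$ total at least $A_h+\sigma B_h$.

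Fix $u$, and write $t=t(u)$ and $s=|S_u|$. If $S_u$ is nonempty and meets $k$ pairs, the writer needs time at least $(2k-1+s)L$ to restore it. This is less than $\theta_u+L=(4t-1)L$, so
$$2k+s\le4t-1.$$
Since $s\le2k$, we get $s\le2t-1$. Call $u$ *proper* if $s=2t-1$.

For a proper word we have $k=t$, so $S_u$ consists of $t-1$ whole pairs and one further node. The writer reaches a primed node only through its partner, so the further node is $v_{j(u)x}$ for a unique label $x$. Define $y_u=\lambda_t(x)$. For checker $(h,\sigma)$ with $u\in J_h$, the tolls of $S_u$ then total
$$(2t-1)M+\sigma\varphi_{hu}(y_u)\le(2t-1)M+Q.$$
If $u$ is not proper, they total at most
$$(2t-2)(M+Q)\le(2t-1)M-M+2mQ=(2t-1)M-(5b+1)Q.$$

If some word of $J_h$ were not proper, the sum over $J_h$ would be at most $A_h-Q<A_h+\sigma B_h$, a contradiction. Every word of $J_h$ is therefore proper, and
$$\sigma\sum_{u\in J_h}\varphi_{hu}(y_u)\ge\sigma B_h.$$
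The two choices of $\sigma$ give (3).

**Size.** The number of damaged nodes is
$$r=4m\Gamma+n\le6\lceil N/b\rceil+60mb^2=O(N/\log N),$$
and there are $\Gamma+n\le r$ crews. The construction takes polynomial time, and all its numbers are polynomial in $N$. Since $r\ge m\Gamma\ge N/b$, these numbers and the size of the network are also polynomial in $r$. Proposition 3 completes the proof. □

Both constructions have a single demand node, so Proposition 2(c) applies to them.

**Insight 1.** *Under ETH, for instances with one demand node, the synchronization rule alone raises the worst-case running time from $O^*(3^r)$ to $r^{\Theta(r)}$.*

## 6 Implications for formulations and valid inequalities

Before preprocessing, each model of Moreno et al. (2020a) has at least $r^3$ binary variables. We now determine how far this number can be lowered. A *formulation* is a procedure that maps each feasible instance to a mixed 0–1 linear program with rational data and the same optimal value.

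**Proposition 7.** *There is a formulation that is built in polynomial time and has $2r\lceil\log(r+1)\rceil$ binary variables. Under ETH, there is a constant $\gamma'>0$ such that the following hold for each of the two classes of instances in Propositions 5 and 6.*

*(a) No formulation built in time $O^*(r^{\gamma' r})$ has at most $\gamma' r\log r$ binary variables.*

*(b) No exact tree search that spends time $O^*(2^{O(r)})$ on preprocessing and on each search node always terminates within $O^*(r^{\gamma' r})$ nodes.*

*Proof.* For a given instance, convert the procedure of Proposition 1 into a Boolean circuit of AND and NOT gates, in polynomial time. Apply the standard linearization. The input bits are binary variables, and each gate is a continuous variable $z\ge 0$. A NOT gate with input $x$ satisfies $z=1-x$. An AND gate with inputs $x,y$ satisfies $z\le x$, $z\le y$ and $z\ge x+y-1$. Binary inputs force every gate to take its correct value. Require that the procedure does not reject, and minimize the number represented by the output bits.

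For (a), enumerate the binary variables and solve each remaining linear program. This takes time $O^*(r^{c\gamma' r})$ for an absolute constant $c$. For (b), the whole search would take time $O^*(2^{O(r)}r^{\gamma' r})$. For small $\gamma'$, both contradict Propositions 5 and 6. □

The circuit formulation shows only that the count in (a) has the right order. We make no claim about its performance in a solver.

Moreno et al. (2020a, Section 5.3) generate only some of the nondominated paths for their valid inequalities and leave complete generation to specialized algorithms. Complete generation takes time $O^*(2^{O(r)})$. For each pair of endpoints, each crew and each set $S\subseteq\mathcal V^{\mathtt r}$, compute a fastest path that crosses only damaged nodes in $S$. Do the same with lengths for relief paths, and discard the dominated results. Part (b) therefore covers this strengthening. It also covers branch-and-price with single-exponential work per node. Part (a) allows $2^{O(r)}$ continuous variables and constraints, provided that they can be generated in single-exponential time.

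**Insight 2.** *Under ETH, neither complete path dominance nor any other single-exponential computation at each search node can reduce the worst-case search tree to single-exponential size, even for two identical crews.*

## 7 Conclusions

Under ETH, the worst-case time needed to solve the MCSRP is $2^{\Theta(r\log r)}$ up to polynomial factors, and formulations built in polynomial time need $\Theta(r\log r)$ binary variables. With times encoded in binary, the change from single-exponential to factorial behavior occurs at the second crew and requires no heterogeneity. With a growing number of heterogeneous crews, it requires neither large numbers nor distance limits.

These are worst-case statements, and our networks are designed for the reductions. They do not conflict with the good computational results reported for real disaster data. Three questions remain open: whether the lower bound holds on planar networks, whether it holds for identical crews with polynomially bounded times, and what the best constant in the exponent is.

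## A Proof of Proposition 2

(a) Use states $(S,i)$, where $S$ is the restored set and $i$ is the last node repaired. The initial state is $(\emptyset,0)$. Let $\rho_S(i,j)$ be the shortest travel time from $i$ to $j$ through undamaged nodes and nodes of $S$. By (1), repairing $j\notin S$ next costs $D(S)(\rho_S(i,j)+\delta_{1j})$. The optimum is the cost of a shortest path to a state with $D(S)=0$.

(b) By the proof of Proposition 1, some optimal solution starts every action at an integer time. A state records the restored set $S$ and three items for each crew: its current or destination node, whether it is repairing, and the remaining time of its action. There are at most $2^r(2|\mathcal V|(T+1))^{|\mathcal K|}$ states.

A transition of cost 0 lets one idle crew start an action. The state determines whether that action is allowed. A transition of cost $D(S)$ advances time by one unit and adds the completed repairs to $S$. Each state has polynomially many outgoing transitions. By (1), the optimum is again the cost of a shortest path to a state with $D(S)=0$.

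(c) Without synchronization, each crew travels along its own shortest paths in $G$, independently of the others. The recursion of Bellman (1962) and Held and Karp (1962) gives the least time $c_k(S)$ in which crew $k$ can repair the set $S$, for all $k$ and $S$, in time $O^*(2^r)$. We set $c_k(S)=\infty$ if this is impossible. Put $F_1=c_1$ and
$$F_k(S)=\min_{S'\subseteq S}\max\{F_{k-1}(S\setminus S'),\,c_k(S')\}.$$
All these values are computed in time $O^*(3^r)$. For the single demand node $f$, the optimum is $d_f\min\{F_{|\mathcal K|}(S):D(S)=0\}$. □
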